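# Backtracking can make an affine-scaling trust-region method exponentially slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Tong and Zhou for minimization subject to bounds backtracks along a rejected Coleman–Li step instead of solving a new subproblem. We determine its worst case when the size of the level set is not controlled. We assume a Lipschitz gradient that is bounded on the level set, an objective bounded below, bounded model Hessians and exact subproblem solutions. Stationarity is measured by the scaled gradient, with the scaling capped at one. The pure trust-region method reaches accuracy $\epsilon$ after $O(\epsilon^{-10})$ subproblems. If radii may expand, the worst case with backtracking is $\exp(\Theta(\epsilon^{-2}))$, over runs in which the published radius rule is well defined. The lower bound is attained, with suitable indefinite model Hessians, on nonnegative least-squares problems in four variables. When the radius rule is extended to all runs, convergence itself can fail, and we find exactly which nondecreasing bounds on the backtracked steps prevent this.

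*Key words:* bound constraints, affine scaling, trust-region method, backtracking, worst-case complexity, counterexample.

## 1. Introduction

This paper concerns the cost of two trust-region methods for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in X=\{x\in R^n\mid l\le x\le u\},\tag{1.1}$$

where $l<u$ and some of the bounds may be infinite.

Coleman and Li [2] treat the bounds by a diagonal scaling $D_k$ of the trust region; a related method is due to Dennis and Vicente [3]. For unconstrained problems, Nocedal and Yuan [8] showed that a rejected trust-region step can serve as a search direction. Tong and Zhou [12] joined these ideas. Following [12], we call the combined method CTL, and we call PTR the pure method that solves a new subproblem after a rejection. The main theorem of [12] states that CTL drives $\|D_k\nabla f(x_k)\|$ to zero if the level set is compact. It is also argued there that CTL keeps the advantages of a trust-region method at a lower cost.

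Compactness serves, in particular, to bound $D_k$. Recent complexity analysis with this scaling still assumes such a bound [9]. It is not automatic even for nonnegative least squares. We ask what can be guaranteed without it, under assumptions A.1–A.4 of Section 4 and with exact subproblem solutions. Let $\chi_k$ be the norm of the scaled gradient after the entries of $D_k$ are capped at one.

1. PTR reaches $\chi_k\le\epsilon$ after $O(\epsilon^{-10})$ subproblems. CTL needs at most $\exp(O(\epsilon^{-2}))$, provided the interval from which [12] selects the new radius is never empty (Theorem 4.1).

2. If radii may expand, the exponential bound is sharp. It is attained on convex quadratics in $R^4_+$ with suitably chosen bounded model Hessians. It is also attained with exact Hessians on nonconvex problems that satisfy every assumption of [12] (Theorem 5.1).

3. Suppose that the upper endpoint of that interval is used when it is empty, and that radii may expand. Let the $m$th backtracked step have length at most $b_m$, where $b_m$ is nondecreasing. Then $\inf_k\chi_k=0$ is guaranteed if and only if $\sum_m(b_1+\dots+b_m)^{-1}=\infty$. Otherwise CTL can fail on a fixed convex quadratic, although the model Hessians converge to the true one (Theorems 4.2 and 5.2).

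The closest earlier results concern unconstrained methods whose model Hessians are allowed to grow. Powell [10] proved convergence under linear growth, and Toint [11] used the divergence of a series of reciprocal norms. Complexity bounds are given by Leconte and Orban [6] and by Diouane, Habiboullah and Orban [4]; the latter obtain a sharp bound $\exp(O(\epsilon^{-2}))$ for linear growth. Our series condition and exponential bound come from the same kind of harmonic sum. Here, however, the model Hessians are bounded, and any growth has to be produced by the algorithm through $D_k$. We show that accepted steps produce only a polynomial amount of growth, whereas backtracked steps can produce an unlimited amount.

Our examples use two known devices. One is the shortening of Coleman–Li steps near a degenerate bound, studied by Heinkenschloss, Ulbrich and Ulbrich [5]. The other is the interpolation of prescribed data along a run, as in [1].

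Section 2 collects facts about the subproblem, and Section 3 states the algorithms. The upper bounds are proved in Section 4 and the examples are constructed in Section 5.

All norms are Euclidean or spectral, $e_i$ is the $i$th unit vector, and $g=\nabla f$. We write $g_k=g(x_k)$, and similarly for other functions.

## 2. Preliminaries

Define

$$v_i(x)=\begin{cases}u_i-x_i,& g_i(x)<0,\ u_i<\infty,\\ x_i-l_i,& g_i(x)\ge0,\ l_i>-\infty,\\ 1,&\text{otherwise.}\end{cases}$$

The matrices of [12] are $D=\operatorname{diag}(v_i^{1/2})$ and $C=\operatorname{diag}(|g_i|/v_i)$. We also put

$$E=\operatorname{diag}\big(\min\{1,v_i\}^{1/2}\big),\qquad \chi=\|Eg\|.$$

Then $\chi\le\|Dg\|\le\max\{1,\|D\|\}\chi$. Hence $\chi$ vanishes exactly at KKT points and is equivalent to $\|Dg\|$ on bounded sets.

Given an interior point $x_k$ and a symmetric matrix $H_k$, let $B_k=H_k+C_k$. The subproblem is

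$$\text{minimize }\ \psi_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to}\quad\|D_k^{-1}s\|\le\Delta_k.\tag{2.1}$$

Write $\hat g_k=D_kg_k$ and $\hat B_k=D_kB_kD_k$. We use two known results.

**Lemma 2.1** ([7]) *A feasible $s$ solves (2.1) if and only if, for some $\lambda\ge0$,*

$$P=B_k+\lambda D_k^{-2}\succeq0,\qquad Ps=-g_k,\qquad\lambda(\Delta_k-\|D_k^{-1}s\|)=0.$$

*The solution is unique if $P\succ0$.*

For such a solution, substitution gives

$$-\psi_k(\tau s)=(\tau-\tfrac12\tau^2)\,s^TPs+\tfrac12\tau^2\lambda\Delta_k^2.\tag{2.2}$$

**Lemma 2.2** ([8]; [12, Lemma 2.1]) *Every solution $s_k$ of (2.1) satisfies*

$$-g_k^Ts_k\ge\tfrac12\|\hat g_k\|\min\Big\{\Delta_k,\frac{\|\hat g_k\|}{2\|\hat B_k\|}\Big\}.\tag{2.3}$$

Two candidate steps are formed. Let $\alpha_k(p)=\sup\{\tau\mid x_k+\tau p\in X\}$ and $p_k=-D_k^2g_k/\|\hat g_k\|$.

- The *truncated step* is $\theta\tau^*s_k$, where $\tau^*$ minimizes $\psi_k(\tau s_k)$ on $[0,\min\{1,\alpha_k(s_k)\}]$.
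- The *Cauchy step* is $\bar\theta\bar\tau p_k$, where $\bar\tau$ minimizes $\psi_k(\tau p_k)$ on $[0,\min\{\Delta_k,\alpha_k(p_k)\}]$.

The step-back factors $\theta,\bar\theta\in[\theta_l,1]$, with $\theta_l>0$ fixed, keep the trial points interior. The upper bounds allow any such factors. In the examples, a factor equals one whenever the point is already interior, and is arbitrary otherwise.

## 3. The algorithms

**Algorithm 3.1 (CTL)**

**Step 0.** Choose an interior point $x_0$ and parameters $0<\beta<1$, $0<\mu<1/2$, $0<\eta_1<\eta_2<1$, $0<r_1<1\le r_2$ and $0<\Delta_0\le\Delta_{\max}$. Repeat the following steps for $k=0,1,\dots$ while $\chi_k>0$.

**Step 1.** Choose $H_k$ and solve (2.1) exactly. Let $d_k$ be the truncated step, unless the Cauchy step has a smaller model value, in which case take the Cauchy step.

**Step 2.** Compute

$$\pi_k=-\psi_k(d_k),\qquad \rho_k=\frac{f(x_k)-f(x_k+d_k)-\frac12d_k^TC_kd_k}{\pi_k}.$$

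**Step 3.** If $\rho_k\ge\eta_1$, put $x_{k+1}=x_k+d_k$. Take $\Delta_{k+1}=\min\{r_2\Delta_k,\Delta_{\max}\}$ if $\rho_k\ge\eta_2$, and $\Delta_{k+1}\in[r_1\Delta_k,\Delta_k]$ otherwise.

**Step 4.** If $\rho_k<\eta_1$, let $t_k$ be the largest $t\in\{\beta,\beta^2,\dots\}$ such that

$$f(x_k)-f(x_k+td_k)\ge-\mu t\,g_k^Td_k.\tag{3.1}$$

Put $x_{k+1}=x_k+t_kd_k$ and choose

$$\Delta_{k+1}\in\big[\|x_{k+1}-x_k\|,\ r_1\Delta_k\big].\tag{3.2}$$

If this interval is empty, take $\Delta_{k+1}=r_1\Delta_k$.

**Algorithm 3.2 (PTR)** Proceed as above, but if $\rho_k<\eta_1$, put $x_{k+1}=x_k$ and $\Delta_{k+1}=r_1\Delta_k$.

**Remarks**

1. In both algorithms, one iteration solves one subproblem.

2. The last sentence of Step 4 is not in [12], but some convention is needed. Take $f(x)=\frac12(x-86)^2$ on $[0,\infty)$, $x_0=100$ and $H_0=0$, with the values $\Delta_0=3$, $\beta=r_1=1/2$, $\mu=0.4$ used in [12]. Then $d_0=-30$ is rejected, $x_1=85$, and (3.2) reads $[15,1.5]$. We call an iteration *regular* if it does not meet an empty interval. Regular iterations are iterations of the algorithm as published.

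3. The value $\eta_2=1$ is allowed in [12]. We exclude it, since arbitrarily accurate models could then reduce the radius at every iteration.

## 4. Global convergence without compactness

We make the following assumptions.

**A.1** The gradient is Lipschitz on $X$ with constant $L$.

**A.2** $f(x_0)-\inf_Xf\le M_f<\infty$.

**A.3** $\|H_k\|\le M_H$ for all $k$.

**A.4** $\|g(x)\|\le M_g$ whenever $x\in X$ and $f(x)\le f(x_0)$.

Let $V_0\ge1$ bound the distances from the coordinates of $x_0$ to their finite bounds. In this section, $c$ and $M$ denote positive constants that may change from line to line. They depend only on $L,M_f,M_H,M_g,V_0$ and the parameters of the algorithm.

Fix $\epsilon\in(0,1]$ and an integer $N$ such that

$$\chi_k>\epsilon\qquad(0\le k<N).\tag{4.1}$$

Let $K=\{k<N\mid\rho_k<\eta_1\}$, and define

$$V_k=V_0+\sum_{j<k}\|x_{j+1}-x_j\|,\qquad\Lambda_k=\sum_{j\in K,\ j<k}\|x_{j+1}-x_j\|,\qquad\Gamma_k=\min\Big\{\Delta_k,\frac\epsilon{V_k}\Big\}.$$

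The values $f_k$ are nonincreasing, $\|D_k\|^2\le V_k$, and $\|\hat B_k\|\le M_HV_k+M_g\le MV_k$.

The first lemma records the usual estimates, with their dependence on $V_k$.

**Lemma 4.1** *For $k<N$ the following hold.*

(a) $\pi_k\ge c\epsilon\Gamma_k$.

(b) *If $\rho_k<\eta_2$, then $\Gamma_k\ge c\epsilon/V_k$.*

(c) *For PTR, $\Gamma_k\ge c\epsilon/V_k$. For CTL, $\Gamma_k\ge c\epsilon^2V_k^{-3/2}$.*

*Proof.* The definition of $v_i$ gives $\alpha_k(p_k)\ge\|\hat g_k\|/M_g$. Also $g_k^Tp_k=-\|\hat g_k\|$ and $|p_k^TB_kp_k|\le\|\hat B_k\|$. Therefore

$$\bar\tau\ge\min\Big\{\Delta_k,\frac{\|\hat g_k\|}{M_g},\frac{\|\hat g_k\|}{\|\hat B_k\|}\Big\}\ge c\Gamma_k,\qquad\bar\tau\,p_k^TB_kp_k\le\|\hat g_k\|.$$

It follows that

$$\pi_k\ge-\psi_k(\bar\theta\bar\tau p_k)\ge\tfrac12\bar\theta\bar\tau\epsilon,\tag{4.2}$$

which proves (a).

By A.1 and A.3,

$$|\rho_k-1|\le\frac{(L+M_H)\|d_k\|^2}{2\pi_k}\le\frac{MV_k\Delta_k^2}{\epsilon\Gamma_k}.\tag{4.3}$$

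This proves (b) when $\Gamma_k=\Delta_k$. In the other case (b) is immediate.

The radius decreases only if $\rho_k<\eta_2$, and then $r_1\Delta_k\ge c\epsilon/V_k$. Since $V_k$ is nondecreasing, induction gives (c) for PTR.

For CTL we must also bound $t_k\|d_k\|$ from below for $k\in K$. Condition (3.1) holds for $t\le\min\{1,2(1-\mu)|g_k^Td_k|/(L\|d_k\|^2)\}$, so

$$t_k\|d_k\|\ge c\min\{\|d_k\|,\ |g_k^Td_k|/\|d_k\|\}.$$

By (4.3), (a) and (b), we have $\|d_k\|^2\ge c\pi_k\ge c\epsilon^2/V_k$. The second entry of the minimum is at least $\epsilon V_k^{-1/2}$ for a Cauchy step. For a truncated step it is at least $c\epsilon\Gamma_kV_k^{-1/2}$, by (2.3). Thus $t_k\|d_k\|\ge c\epsilon^2V_k^{-3/2}$, and the same induction applies. □

The next lemma is a potential-function form of the counting argument in [10, 11].

**Lemma 4.2** *We have $\sum_{k<N,\,k\notin K}\pi_k\le M$ and $\sum_{k<N}\Gamma_k\le M/\epsilon$.*

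*Proof.* Since $C_k\succeq0$, an accepted step reduces $f$ by at least $\eta_1\pi_k$. This proves the first bound. By Lemma 4.1(a), the sum of $\Gamma_k$ over accepted steps is at most $M/\epsilon$.

Put $\Phi_k=\int_0^{\Delta_k}\min\{1,\epsilon/(V_kz)\}\,dz$. This integral is concave in $\Delta_k$ and nonincreasing in $V_k$. Hence

$$\Phi_{k+1}\le\Phi_k+(\Delta_{k+1}/\Delta_k-1)\Gamma_k.$$

Summing, and using $\Phi_N\ge0$ and $\Phi_0\le\Delta_0$, we obtain

$$(1-r_1)\sum_{k\in K}\Gamma_k\le\Delta_0+(r_2-1)\sum_{k<N,\ k\notin K}\Gamma_k\le M/\epsilon.\qquad\square$$

The main point is that accepted steps cannot carry the iterates far.

**Lemma 4.3** *For $k<N$,*

$$\|d_k\|\le M\big(\epsilon^{-2}V_k^{1/2}+\epsilon^{-4/3}V_k^{5/6}\big)\pi_k.\tag{4.4}$$

*Consequently, $V_k\le M(\epsilon^{-8}+\Lambda_k)$ for $k\le N$.*

*Proof.* For a Cauchy step, (4.2) gives $\|d_k\|\le2V_k^{1/2}\pi_k/\epsilon$.

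Otherwise $d_k=\tau s_k$ with $0<\tau\le1$, and $\|d_k\|\le V_k^{1/2}\tau\Delta_k$. Take $P$ and $\lambda$ from Lemma 2.1. Then

$$\epsilon^2\le\|E_kPs_k\|^2\le\|E_kPE_k\|\,s_k^TPs_k\le(M_H+M_g+\lambda)\,s_k^TPs_k.$$

By (2.2),

$$\pi_k\ge c\Big(\frac{\tau\epsilon^2}{1+\lambda}+\tau^2\lambda\Delta_k^2\Big).$$

If $\lambda\le1$, this gives $\tau\Delta_k\le M\epsilon^{-2}\pi_k$. If $\lambda>1$, the arithmetic-geometric mean inequality gives $\pi_k\ge c\epsilon\tau^{3/2}\Delta_k$. Lemma 4.1(a) also gives $\Delta_k/\pi_k\le MV_k/\epsilon^2$. Therefore

$$\tau\Delta_k\le M\epsilon^{-2/3}(\Delta_k/\pi_k)^{1/3}\pi_k\le M\epsilon^{-4/3}V_k^{1/3}\pi_k.$$

This proves (4.4).

Sum (4.4) over the accepted steps preceding $k$ and use Lemma 4.2. We get

$$V_k\le(V_0+\Lambda_k)+M\epsilon^{-2}V_k^{1/2}+M\epsilon^{-4/3}V_k^{5/6}.\tag{4.5}$$

One of the three terms on the right is at least $V_k/3$, and the last assertion follows. □

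We now state the convergence results.

**Theorem 4.1** *Assume A.1–A.4 and (4.1).*

(a) *For PTR, $N\le M\epsilon^{-10}$.*

(b) *For CTL, if the first $N$ iterations are regular, then $N\le\exp(M\epsilon^{-2})$.*

(c) *For CTL, if all $H_k\succeq0$ or if $r_2=1$, then $N\le M\epsilon^{-15}$.*

*Proof.* For PTR we have $\Lambda_k=0$. Thus $V_k\le M\epsilon^{-8}$ and $\Gamma_k\ge c\epsilon^9$, and Lemma 4.2 gives (a).

For CTL, Lemmas 4.1(c) and 4.2 give

$$N\le M\epsilon^{-3}V_N^{3/2}.\tag{4.6}$$

Let $\ell_1,\dots,\ell_J$ be the lengths of the backtracked steps in order, where $J=|K|$. Lemmas 4.1(b), 4.2 and 4.3 give

$$\sum_{m=1}^J\frac1{\epsilon^{-8}+\ell_1+\dots+\ell_{m-1}}\le M\sum_{k\in K}\frac1{V_k}\le M\epsilon^{-2}.\tag{4.7}$$

In regular iterations $\ell_m\le\Delta_{\max}$, so $\log(1+J\epsilon^8)\le M\epsilon^{-2}$. Hence $V_N\le\exp(M\epsilon^{-2})$, and (4.6) proves (b).

If $H_k\succeq0$, then $\pi_k\le-g_k^Td_k$, and (3.1) gives $\sum_{k\in K}t_k\pi_k\le M$. By (4.4), the term $\Lambda_k$ in (4.5) can then be absorbed in the last two terms. The same is true if $r_2=1$, because then $\Lambda_k\le V_k^{1/2}\Delta_0/(1-r_1)$. In both cases $V_N\le M\epsilon^{-8}$, and (4.6) proves (c). □

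**Theorem 4.2** *Assume A.1–A.4. Suppose that the $m$th backtracked step of CTL has length at most $b_m>0$, where*

$$\sum_{m=1}^\infty\frac1{b_1+\dots+b_m}=\infty.\tag{4.8}$$

*Then $\inf_k\chi_k=0$.*

*Proof.* Otherwise (4.1) holds for some $\epsilon$ and every $N$. By (4.7) and (4.8), there are only finitely many rejections. Lemma 4.3 then bounds $V_N$ independently of $N$, contrary to (4.6). □

We do not claim that the exponents 10 and 15 are sharp. Lemmas 4.1 and 4.2, and hence (4.6), remain valid with any nondecreasing majorant of $\max\{1,\|D_k\|^2\}$ in place of $V_k$. In particular, CTL has a polynomial bound on unconstrained problems. Exponential behavior therefore requires both the scaling and the backtracking.

## 5. Examples

Fix any parameters in Step 0 with $r_2>1$. On $X=R^4_+$ consider

$$q_\sigma(\xi)=\tfrac12(\xi_1-\xi_2)^2+\tfrac12(\sigma\xi_3-1)^2+\tfrac12\xi_4^2,\qquad0<\sigma\le1.\tag{5.1}$$

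The minimum value is zero and is attained on a ray. Write

$$z=\xi_1-\xi_2,\qquad\gamma=\sigma(1-\sigma\xi_3),\qquad w=\xi_4,$$

so that $g=(z,-z,-\gamma,w)^T$. If $\gamma>0$, then $\chi\ge\gamma$. Put

$$e=e_1-e_2,\qquad A=ee^T+e_3e_3^T+e_4e_4^T.$$

We have $0\preceq\nabla^2q_\sigma\preceq A=\nabla^2q_1$, $\|A\|=2$ and $\|g\|^2\le4q_\sigma$.

The runs consist of cycles. First a backtracked step increases $\xi_1$ and $\xi_2$, and with them the scaling. Then a fixed number of Cauchy steps restore the radius. These are selected because the bound on $\xi_4$ blocks the subproblem solution. The gradient component $\gamma$ hardly changes during a cycle.

Define

$$r_0=\min\{r_1,\beta\},\quad\gamma_*=\tfrac12\min\{1,r_0\Delta_0\},\quad\kappa=\frac1{2(1-\mu)\sqrt\beta},\quad\nu=3\Delta_{\max}.$$

Fix an odd positive integer $j_0$ with $r_0r_2^{j_0}\ge1$, and let $\bar\gamma\in(0,\gamma_*]$. An interior iterate with radius $\Delta$ is *balanced at height $y$* if

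$$\xi_1=\xi_2=y,\qquad w\le\bar\gamma^2y^{-3},\qquad\Delta_0\le\Delta\le\Delta_{\max}.$$

**Lemma 5.1** *For each $a>0$ there are $R,M\ge1$, depending only on $a$ and the algorithm's parameters, with the following property. Let the current iterate be balanced at height $y$, with $\bar\gamma/2\le\gamma\le\bar\gamma$. Let $t\in\{\beta,\beta^2,\dots\}$ and $\delta>0$ satisfy*

$$t\sqrt y\ge a,\qquad R/y\le\delta^2\le y^{-3/5}.\tag{5.2}$$

*Suppose that the radius after a rejection is taken in $[r_0\Delta,\Delta_{\max}]$. Then the next $j_0+1$ model Hessians can be chosen so that:*

(a) *The first step is rejected and is backtracked by the factor $t$, to a length at most $t\sqrt y\,\Delta$. The other steps have $\rho\ge1$.*

(b) *The resulting iterate is balanced at a height $y'\ge y+\frac12\Delta_0t\sqrt y$.*

(c) *The number $\gamma$ decreases, by a total of at most $M\sigma^2\delta^2\bar\gamma<\bar\gamma/4$.*

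(d) *Each model Hessian satisfies*
$$\|H-A\|\le M\Big(\frac\delta{t\sqrt y}+\frac1{y\delta^2}\Big)\le1.$$

*Proof.* We drop iteration indices, so subscripts on $s$ denote components. The symbols $O$, $o$ and $\sim$ refer to $R\to\infty$. They are uniform in all admissible data, including $\sigma$ and $\bar\gamma$. By (5.2),

$$y\ge R^{5/2},\qquad\delta\to0,\qquad y\delta^2\to\infty,\qquad\delta^2/t\le y^{-1/10}/a\to0.$$

*The rejected step.* At the balanced point,

$$g=(0,0,-\gamma,w)^T,\qquad D^2=\operatorname{diag}(y,y,1,w),\qquad C=\operatorname{diag}(0,0,\gamma,1).$$

Define $s$ by

$$s_1-s_2=\frac{\gamma\delta}t,\qquad s_3=\frac{\kappa\gamma\delta^2}t,\qquad s_4=-\frac{\nu w}{\sqrt y},\qquad\|D^{-1}s\|=\Delta,\qquad s_1+s_2>0.$$

The numbers $(s_1-s_2)/\sqrt y$, $s_3$ and $s_4/\sqrt w$ tend to zero. Thus $s$ exists, $s_1\sim s_2\sim\Delta\sqrt{y/2}$, and $x+s$ is interior.

Put

$$\lambda=\frac\gamma{s_3}=\frac t{\kappa\delta^2}\to\infty,\qquad\zeta=\frac\lambda w+2-\frac{\sqrt y}\nu,\qquad a_i=e_i-\frac{s_i}{s_1}e_1\quad(i=2,3,4).$$

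For large $R$ we have $0<\zeta\le\lambda/w$. Set

$$P=\lambda e_3e_3^T+\frac{\sqrt y}\nu e_4e_4^T+a_2a_2^T+(1+\gamma)a_3a_3^T+\zeta a_4a_4^T,\qquad H=P-\lambda D^{-2}-C.$$

The vectors $a_2,a_3,a_4$ span $s^\perp$, and $s_3\ne0$. Hence $P\succ0$ and $Ps=\gamma e_3-we_4=-g$. By Lemma 2.1, $s$ is the unique solution of (2.1). Since $x+s$ is interior, Step 1 selects $d=s$.

Direct subtraction gives

$$H-A=(a_2a_2^T-ee^T)+(1+\gamma)(a_3a_3^T-e_3e_3^T)+\zeta(a_4a_4^T-e_4e_4^T)-\frac\lambda y(e_1e_1^T+e_2e_2^T).$$

The four terms have norms $O(\delta/(t\sqrt y))$, $O(y^{-1/2})$, $O(\lambda/y)$ and $\lambda/y$, respectively. Both $y^{-1/2}$ and $\lambda/y$ are $O(1/(y\delta^2))$, so (d) holds for this matrix.

By (2.2), $\pi\ge\lambda\Delta_0^2/2\to\infty$. The numerator of $\rho$ is at most $q_\sigma(x)\le1$, so the step is rejected. Furthermore,

$$-g^Ts\sim\kappa\gamma^2\delta^2/t,\qquad s^T\nabla^2q_\sigma s\sim\gamma^2\delta^2/t^2.$$

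A positive step factor satisfies (3.1) exactly when it is at most

$$\frac{2(1-\mu)(-g^Ts)}{s^T\nabla^2q_\sigma s}\sim\frac t{\sqrt\beta}.$$

For large $R$ this threshold lies strictly between $t$ and $t/\beta$. The search therefore returns $t$, and $\|ts\|\le t\sqrt y\,\Delta$. This step sets $z=\gamma\delta$, multiplies $\gamma$ by $1-\kappa\sigma^2\delta^2$, and multiplies $w$ by $1-\nu t/\sqrt y$.

*The Cauchy steps.* From now on $z,\gamma,w$ denote current values. We use three kinds of iteration:

- (I) $|z|\sim\gamma\delta$, with $h=0$ in (5.3) below;
- (II) $|z|\sim\gamma/(y\delta)$, with $h=0$;
- (III) $|z|\sim\gamma\delta$, with $h$ chosen to make the next $z$ zero.

In each case $|z|=o(\gamma)$ and $y|z|/\gamma\to\infty$. By symmetry assume $z>0$, and put $Y=\xi_1$ and $Z=Y+1$. The relations $Y\sim y$ and $\sqrt w=O(\gamma y^{-3/2})$ hold initially and are preserved by the steps computed below. We have

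$$D^2=\operatorname{diag}(Y,1,1,w),\qquad C=\operatorname{diag}(z/Y,z,\gamma,1).$$

Choose

$$H=A+h\,ee^T+\sqrt w\,(e_3+e_4)(e_3+e_4)^T.\tag{5.3}$$

The model minimizer along $-D^2g$ is $\bar d=\omega(-Yz,z,\gamma,-w^2)^T$, where

$$\omega=\frac{Zz^2+c_1}Q,\qquad Q=(1+h)Z^2z^2+Zz^3+c_2,$$

$$c_1=\gamma^2+w^3\sim\gamma^2,\qquad c_2=(1+\gamma)\gamma^2+2w^4+\sqrt w\,(\gamma-w^2)^2=O(\gamma^2).$$

After this step, $z$ would become

$$z^+=z(1-\omega Z)=\frac{z(hZ^2z^2-G)}Q,\qquad G=Zc_1-Zz^3-c_2\sim\gamma^2y.$$

In case (III) take $h=G/(Z^2z^2)\sim1/(y\delta^2)$. In all cases $h\ge0$, (d) holds, and $Q\sim Z^2z^2$. We obtain

$$\begin{array}{lll}\text{(I)}&\omega\sim1/y,&|z^+|\sim\gamma/(y\delta);\\ \text{(II)}&\omega\sim\delta^2,&|z^+|\sim\gamma\delta;\\ \text{(III)}&\omega=1/Z,&z^+=0.\end{array}$$

Thus $1/(2y)\le\omega=O(\delta^2)$ and $\omega Yz\sim\gamma\delta$. The point $x+\bar d$ is interior, and $\|D^{-1}\bar d\|\le\omega(Zz+2\gamma)=o(1)$. Since the radius is at least $r_0\Delta_0$, the Cauchy step is $\bar d$. Its model reduction is

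$$\tfrac12\omega\|Dg\|^2\ge\gamma^2/(4y).\tag{5.4}$$

We next check that Step 1 selects $\bar d$. The matrix $B=H+C$ is positive definite and block diagonal. Solving $Bs=-g$ gives

$$(s_1,s_2)=\frac z{(1+h)Z+z}(-Y,1),\qquad s_3\sim\frac\gamma{1+\gamma},\qquad s_4\sim-\tfrac12\sqrt w\,s_3.$$

Hence $\|D^{-1}s\|^2\le(\frac54+o(1))\gamma^2<(r_0\Delta_0)^2$, so $s$ is the solution of (2.1). However,

$$\alpha(s)\le w/|s_4|=O(y^{-3/2}),\qquad|g^Ts|=O(\gamma^2).$$

By convexity of the model, the truncated step reduces it by only $O(\gamma^2y^{-3/2})$. This is less than (5.4), so $d=\bar d$. Since $H\succeq\nabla^2q_\sigma$,

$$\rho=1+\frac{d^T(H-\nabla^2q_\sigma)d}{2\pi}\ge1.$$

The step is accepted and the radius expands, up to $\Delta_{\max}$. The step multiplies $\gamma$ by $1-\sigma^2\omega$, decreases $w$, and decreases $\xi_1+\xi_2$ by $(1+o(1))\gamma\delta$.

*Completion of the cycle.* Apply the pair (I), (II) a total of $(j_0-1)/2$ times, and then apply (III). Since $j_0$ is fixed, all estimates remain uniform, and (c) follows. At the end, $z=0$ and the radius is at least $\min\{r_0r_2^{j_0}\Delta_0,\Delta_{\max}\}\ge\Delta_0$.

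Since $\delta=o(t\sqrt y)$, we have $y'-y\sim t\Delta\sqrt{y/2}$. This gives the lower bound in (b). It also gives $y'\le(1+b)y$, where $b=\Delta_{\max}t/\sqrt y$. During the cycle, the product of $w$ and the cube of the height is therefore multiplied by at most $(1-3b)(1+b)^3\le1$. The last iterate is balanced. □

In the runs below we take $\Delta_{k+1}=r_1\Delta_k$ after every rejection. We write $y_m,t_m,\delta_m$ for the data of the $m$th cycle.

To obtain exact Hessians, fix a smooth function $\phi$ that equals one near the origin and is supported in the unit ball. Define

$$F_k(x)=\tfrac12\,\phi\Big(\frac{x-x_k}{\varrho_k}\Big)(x-x_k)^T(H_k-\nabla^2q_\sigma)(x-x_k).$$

Adding $F_k$ to $q_\sigma$ preserves the value and gradient at $x_k$ and changes the Hessian there to $H_k$. Moreover,

$$\sup\|\nabla^jF_k\|=O\big(\|H_k-\nabla^2q_\sigma\|\,\varrho_k^{2-j}\big),\qquad0\le j\le3.\tag{5.5}$$

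**Theorem 5.1** *Let $r_2>1$. There are $c,M,\epsilon_0>0$, depending only on the algorithm's parameters, such that the following holds for $0<\epsilon\le\epsilon_0$. On $q_{8\epsilon}$, CTL has a run with*

$$\|x_0\|\le M,\qquad q_{8\epsilon}(x_0)\le1,\qquad\|H_k\|\le3,$$

*that begins with at least $\exp(c\epsilon^{-2})$ regular iterations, all satisfying $\|D_kg_k\|\ge\chi_k>\epsilon$.*

*The same iterations occur with $H_k=\nabla^2f(x_k)$ for a $C^\infty$ function $f$ with compact level sets in $X$. In both cases $V_0$ and the constants in A.1–A.4 can be taken independent of $\epsilon$.*

*Proof.* Take $R$ from Lemma 5.1 with $a=\beta r_1$. Put

$$\sigma=8\epsilon,\quad\bar\gamma=\sigma(1-\sigma/2),\quad y_1=R^{5/2},\quad x_0=(y_1,y_1,\tfrac12,\bar\gamma^2y_1^{-3})^T.$$

For $\epsilon\le\gamma_*/8$ this point is balanced, and $4\epsilon\le\gamma=\bar\gamma\le\gamma_*$.

In cycle $m$, take $\delta_m^2=R/y_m$, and let $t_m$ be the largest element of $\{\beta,\beta^2,\dots\}$ with $t_m\sqrt{y_m}\le r_1$. Then (5.2) holds. By Lemma 5.1(a), the backtracked step has length at most $r_1\Delta$, so the iterations are regular.

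Part (b) gives $y_m\ge y_1+\frac12\Delta_0a(m-1)$. By part (c), at the start of cycle $m$,

$$\gamma\ge\bar\gamma\Big(1-M\sigma^2\sum_{j<m}\frac R{y_j}\Big)\ge\bar\gamma(1-M'\sigma^2\log m),$$

where $M'$ is independent of $\epsilon$. By induction, the lemma applies for all $m\le\exp(1/(2M'\sigma^2))$. Throughout these cycles, $\chi\ge\gamma>\bar\gamma/4\ge\epsilon$. Each cycle has at least two iterations, so the first assertion follows.

These iterations evaluate the objective at finitely many points. Choose $\varrho_k\le1$ so that the balls supporting the $F_k$ are disjoint and contain none of these points except their centers. Fix a nonzero smooth convex function $\varphi$ that vanishes on $(-\infty,0]$ and has bounded first and second derivatives. For large $T$, the function

$$f=q_\sigma+\varphi(\xi_1+\xi_2-T)+\sum_kF_k$$

produces the same iterations with exact Hessians.

By (5.5), $\sum_kF_k$ and its first two derivatives are bounded independently of $\epsilon$. Hence the Hessian of $f$ is uniformly bounded, $f$ is uniformly bounded below, and its level sets in $X$ are compact. On the initial level set $q_\sigma$ is uniformly bounded, and so is $\nabla f$. □

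On the same problems, from the same starting points, PTR reaches $\chi_k\le\epsilon$ after $O(\epsilon^{-10})$ subproblems, for any uniformly bounded model Hessians. Theorem 5.1 does not contradict the convergence theorem of [12]. It shows that a polynomial version of that theorem must involve further data, such as the diameter of the level set, which is exponentially large here.

We next show that (4.8) cannot be weakened.

**Theorem 5.2** *Let $r_2>1$, and let $0<b_1\le b_2\le\cdots$ satisfy $\sum_m(b_1+\dots+b_m)^{-1}<\infty$. Then CTL has an infinite run on $q_1$ whose $m$th backtracked step has length at most $b_m$, and for which*

$$H_k\to\nabla^2q_1,\qquad\inf_k\chi_k>0,\qquad\inf_kq_1(x_k)>\min_Xq_1.$$

*Proof.* Apply Lemma 5.1 with $\sigma=1$, $\bar\gamma=\gamma_*$ and $a=\beta\min\{1,b_1/\Delta_{\max}\}$. Start at a balanced point with $\gamma=\gamma_*$ and height $y_1\ge R^{5/2}$.

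Let $t_m$ be the largest element of $\{\beta,\beta^2,\dots\}$ with $t_m\sqrt{y_m}\,\Delta_{\max}\le b_m$. This ensures the required bound on the step, and

$$t_m\sqrt{y_m}\ge\beta\min\{\sqrt{y_m},b_m/\Delta_{\max}\}\ge a.$$

As long as the lemma applies, we have

$$y_{m+1}\ge y_m+c\min\{\sqrt{y_m},b_m\}$$

for a constant $c\in(0,1]$ independent of $y_1$. Define $\tilde y_m$ by this recurrence with equality and $\tilde y_1=1$. Then $y_m\ge\max\{y_1,\tilde y_m\}$.

We claim that $\sum_m1/\tilde y_m<\infty$. When the minimum in the recurrence is $\sqrt{\tilde y_m}$, the square root increases by at least $c/3$. At the $(j+1)$st index of this kind, therefore, $\tilde y_m\ge(1+cj/3)^2$. At the $(j+1)$st index of the other kind, monotonicity of $b_m$ gives $\tilde y_m\ge1+c(b_1+\dots+b_j)$. Both series of reciprocals converge, which proves the claim.

Choose $R_m\ge R$ with $R_m\to\infty$ and $\sum_mR_m/\tilde y_m<\infty$. Put

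$$\delta_m^2=\min\{R_m/y_m,\ y_m^{-3/5}\}.$$

Then (5.2) holds. By dominated convergence, we may take $y_1$ so large that

$$\sum_m\frac{R_m}{\max\{y_1,\tilde y_m\}}\le\frac1{2M}.$$

Lemma 5.1(c) now shows by induction that $\gamma\ge\gamma_*/2$ at all times, so the cycles continue indefinitely. Thus $\chi_k\ge\gamma_*/2$ and $q_1(x_k)\ge\gamma_*^2/8$. Finally, $\delta_m\to0$ and $y_m\delta_m^2\to\infty$, so part (d) gives $H_k\to A$. □

For example, backtracked steps of length at most $\log(m+1)$ guarantee $\inf_k\chi_k=0$. For every $p>1$, steps of length at most $(\log(m+1))^p$ do not.

**Corollary 5.1** *Let $r_2>1$. There is a $C^\infty$ function $f$ on which CTL, with $H_k=\nabla^2f(x_k)$, has a run with $\inf_k\chi_k>0$. The difference $f-q_1$ and its first three derivatives can be made uniformly as small as desired. In particular, A.1–A.4 hold and the Hessian is Lipschitz.*

*Proof.* Repeat the preceding construction with $t_m=a=\beta$ and $\delta_m^2=y_m^{-3/5}$. Now $\sqrt{y_m}\ge\sqrt{y_1}+c(m-1)$, so $\sum_m\delta_m^2\to0$ as $y_1\to\infty$. For large $y_1$ the run is infinite and $\gamma\ge\gamma_*/2$. In cycle $m$ we have $\|H_k-A\|=O(y_m^{-2/5})$.

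During that cycle, $\xi_1+\xi_2$ jumps from $2y_m$ to $2y_{m+1}+O(\delta_m)$. It then descends to $2y_{m+1}$ in steps of at least $\gamma_*\delta_m/4$. An iterate of cycle $m$ is therefore at distance at least $\gamma_*\delta_m/(4\sqrt2)$ from every later iterate. With $\varrho_k=\gamma_*\delta_m/16$, the supports of the $F_k$ are disjoint and locally finite.

Put $f=q_1+\sum_kF_k$. By (5.5), $f-q_1$ and its first three derivatives are $O(y_1^{-1/10})$. Values and gradients at the iterates are unchanged. The rejected steps remain rejected, because their actual reductions are bounded above while their predicted reductions are uniformly large. The first point tested by each line search is the next iterate. Hence the run is unchanged. □

**Remarks**

1. By Theorem 4.1(b), a failing run must meet empty intervals in (3.2). The failure is not peculiar to our convention for them, since Lemma 5.1 allows any new radius in $[r_0\Delta_k,\Delta_{\max}]$. Corollary 5.1 thus also holds if the new radius is $\min\{\|x_{k+1}-x_k\|,\Delta_{\max}\}$, or the scaled length $\|D_k^{-1}(x_{k+1}-x_k)\|=\beta\Delta_k$.

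2. The quadratic examples use the convention of [2, 12] that a zero gradient component selects the lower bound. The exact-Hessian examples do not need it. At each balanced iterate, add $\varsigma_k\phi((x-x_k)/\varrho_k)(e_1+e_2)^T(x-x_k)$ to $f$, and subtract $\varsigma_k\operatorname{diag}(1/y+1/s_1,1/y+1/s_2,0,0)$ from the matrix $H_k$ used in $F_k$. The two zero gradient components become $\varsigma_k$, and $Ps=-g$ still holds. For sufficiently small $\varsigma_k>0$, $P$ remains positive definite and the strict inequalities that determine the step persist.

The last example explains why Section 4 uses $\chi$ and exact solutions. In particular, the inexact steps permitted by Remark 1 of [12] are not sufficient without compactness.

**Proposition 5.1** *Under A.1–A.4, each of the following can occur with exact Hessians and with every step accepted, so that CTL and PTR coincide.*

(a) *The subproblems are solved exactly and $\|D_kg_k\|\to\infty$.*

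(b) *The vectors $s_k$ are only required to be feasible for (2.1) and to satisfy (2.3), and $\chi_k\ge1$ for all $k$.*

*Proof.* (a) Work on $R^2_+$. Put $\vartheta=\frac12\min\{1,\Delta_0\}$ and $h_k=(k+1)^{-2/3}$. Let $(i,j)=(1,2)$ for even $k$ and $(i,j)=(2,1)$ for odd $k$. Starting from $x_0=(y_0,y_0)^T$, define

$$s_k=\vartheta\sqrt{(x_k)_i}\,e_i-h_ke_j,\qquad x_{k+1}=x_k+s_k,\qquad Y_k=(x_k)_j.$$

For large $y_0$, the square root of each coordinate increases by at least a fixed positive amount every two steps. Thus $Y_kh_k^2\to\infty$. We may also assume that $Y_kh_k^2\ge3$ for all $k$ and that the iterates are more than two units apart.

Set

$$a_k=e_j+\frac{h_k}{\vartheta\sqrt{(x_k)_i}}e_i,\qquad B_k=e_je_j^T+a_ka_k^T.$$

Let $T_k$ be the quadratic whose value, gradient and Hessian at $x_k$ are

$$\sum_{m\ge k}h_m^2,\qquad h_ke_j,\qquad B_k-(h_k/Y_k)e_je_j^T.$$

The function $f(x)=\sum_k\phi(x-x_k)T_k(x)$, with $\phi$ a cutoff on $R^2$ as above, is bounded and has bounded derivatives of every order.

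For large $y_0$ we have $B_k\succ0$, $B_ks_k=-g_k$ and $\|D_k^{-1}s_k\|^2=\vartheta^2+h_k^2/Y_k<\Delta_0^2$. Hence $d_k=s_k$, $\pi_k=h_k^2/2$ and $\rho_k=2-h_k/Y_k\ge1$. The radius never decreases, and $\|D_kg_k\|^2=Y_kh_k^2\to\infty$.

(b) Add a variable $\xi_3\ge0$ and the term $\frac12(\xi_3-2)^2$. Start with $\xi_3=1$ and use the steps $(s_k,0)$. Then $\chi_k\ge1$, and

$$\|\hat g_k\|^2=Y_kh_k^2+1\le\tfrac43Y_kh_k^2,\qquad\|\hat B_k\|\ge2Y_k,\qquad\hat g_k^T\hat B_k\hat g_k\ge2Y_k^2h_k^2.$$

The left side of (2.3) is $h_k^2$, and its right side is at most $h_k^2/6$. The Cauchy step reduces the model by at most

$$\frac{\|\hat g_k\|^4}{2\hat g_k^T\hat B_k\hat g_k}\le\tfrac49h_k^2<\tfrac12h_k^2.$$

Therefore $(s_k,0)$ is selected, and it is accepted as in (a). □
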